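\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}

\title{A Short Proof of the Lattice Unimodality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of telling from the entries of a look-up table whether
its multilinear interpolation is unimodal. Zhao, Louidor, Mangylov and Gupta
solved it with a set of necessary and sufficient linear inequalities, on which
they built their global optimization networks. We give a short, self-contained
proof of their theorem that does no calculation with interpolation weights. The
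radial derivative of a multilinear polynomial is again multilinear, so its
maximum over a cell is attained at a corner, and its corner values are the
left-hand sides of the inequalities. The same proof covers unevenly spaced
keypoints and an arbitrary maximizer.
\end{abstract}

\section{Introduction}
We consider the problem of characterizing the unimodal lattice functions. A
\emph{lattice function} $u$ interpolates parameters $\theta_\bv$ stored at the
vertices $\bv$ of a $D$-dimensional grid. It is \emph{unimodal} with maximizer
$\bzero$ if it never increases as one moves away from $\bzero$ in a straight
line.

Such functions serve as the last layer of the \emph{global optimization
networks} (GONs) of \citet{Zhao2022}. The main theorem of that paper, its
Lemma~1, says that unimodality is equivalent to an explicit finite list of
linear inequalities on the parameters. This is what lets one train over all
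unimodal lattices of a given size. The theorem also covers unimodality in only
the first $s$ of the $D$ inputs.

We give a simpler proof of the full theorem, for every $D$ and $s$. On each cell
of the grid $u$ is a multilinear polynomial, and its rate of change along rays
is measured by the operator $E=\sum_{d=1}^s\bx[d]\,\partial_d$. The key point is
that $E$ only rescales monomials, so it maps multilinear polynomials to
multilinear polynomials. We therefore need to evaluate the derivative only at
the corners of a cell, where each partial derivative is a difference of two
parameters.

\section{Related Work}
Our proof draws on two lines of work: \emph{(i)} shape constraints for lattices,
and \emph{(ii)} elementary properties of multilinear polynomials. We credit the
ideas here, but the proof does not rely on any cited result.

\subsection{Closest Related Work on Lattice Shape Constraints}
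\citet[Lemma~1]{Gupta2016} showed that a lattice is monotonic in an input
exactly when its parameters are ordered along all edges in that direction. Their
proof pairs up the interpolation weights of adjacent vertices.
\citet{Gupta2020} gave unimodality constraints that act on one input at a time,
which suffice for unimodality but exclude some unimodal lattices.

The exact constraints are due to \citet{Zhao2022}, and theirs is the only
earlier proof we know. They reduce unimodality to the sign of the radial
derivative, and then show that this derivative is the multilinear interpolation
of the left-hand sides of the constraints. We keep that overall plan, which is
theirs. Most of their proof, however, goes into computing the interpolation
identity. A supporting lemma first expands each partial derivative in the
interpolation weights, by pairing the $2^D$ corners of a cell. Each coordinate
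is then split into its integer and fractional parts, the corners are paired a
second time, and another identity for the weights puts the sums back together.
Our proof needs none of these computations (see Table~\ref{tab:compare}).

\subsection{Closest Related Work on Multilinear Polynomials}
The two facts we use instead are classical. The first is that a multilinear (or
multi-affine) polynomial attains its extremes over a box at corners.
\citet{Belta2006} used this property to reduce control problems on rectangles to
linear inequalities at the vertices; see also \citet[Lemma~2.2]{BenSassi2010}.
The second is Euler's identity that $\sum_{d}\bx[d]\,\partial_d$ multiplies a
monomial by its degree. On multilinear polynomials this operator is the
Laplacian of Boolean function analysis \citep[Chapter~2]{ODonnell2014}. Our
contribution is to notice that these two facts already give the theorem.

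\begin{table}[t]
\caption{What each proof computes after reducing to the radial derivative.}
\label{tab:compare}
\begin{center}
\small
\begin{tabular}{p{1.15in}p{1.6in}p{1.45in}}
\toprule
 & \citet{Zhao2022} & This paper\\
\midrule
Partial derivatives & At all interior points, by a supporting lemma
 & At corners only, as slopes of edges\\[3pt]
Radial derivative is multilinear & Coordinate splitting, corner pairing and a
 weight identity & $E$ rescales monomials\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Unimodal Lattices}
We fix notation, state the theorem, and illustrate the argument in 2D. The
Appendix holds the complete proofs.

\subsection{Review of Lattice Functions}\label{sec:review}
Write $\bx[d]$ for the $d$th entry of $\bx$, $\be_d$ for the $d$th unit vector,
and $\partial_d$ for the partial derivative in the $d$th input. A lattice with
$\bV[d]\geq 2$ keypoints in input $d$\footnote{This loses nothing. If
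$\bV[d]=1$, input $d$ is identically zero. For $d>s$, deleting it changes
neither side of Theorem~1. For $d\leq s$, it must be deleted for the statement
to hold in general, since otherwise the list of constraints is empty. The
unimodal lattices of \citet{Zhao2022} have at least three keypoints per input.}
has domain and vertex set
\[
\cS=\prod_{d=1}^D\left[-\left\lfloor\frac{\bV[d]-1}{2}\right\rfloor,
\left\lceil\frac{\bV[d]-1}{2}\right\rceil\right],
\qquad \cM=\cS\cap\mathbb{Z}^D .
\]
Its function $u:\cS\to\RR$ is the multilinear interpolation of the parameters,
\[
u(\bx)=\sum_{\bv\in\cM}\theta_\bv\prod_{d=1}^D
\max\bigl(0,\,1-|\bx[d]-\bv[d]|\bigr).
\]
A \emph{cell} is a closed axis-aligned unit cube with corners in $\cM$, and the
cells cover $\cS$. A polynomial is \emph{multilinear} if it has degree at most
one in each input. Each factor in the formula for $u$ is affine between
consecutive integers, so
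\begin{quote}
on each cell $C$, the function $u$ agrees with a multilinear polynomial $p_C$,
and $p_C(\bv)=\theta_\bv$ at each corner $\bv$ of $C$.
\end{quote}
This is all we will use about $u$.

\subsection{The Unimodality Constraints}
Call $\delta_d\in\{0,1\}$ \emph{admissible at} $\bv\in\cM$ if both
$\bv+\delta_d\be_d$ and $\bv-(1-\delta_d)\be_d$ lie in $\cM$. That is,
$\delta_d$ selects a grid edge at $\bv$ in direction $d$: the forward edge if
$\delta_d=1$, and the backward edge if $\delta_d=0$. The following is Lemma~1 of
\citet{Zhao2022}:

\newcommand{\MainStatement}{Let $u:\cS\to\RR$ be a lattice function and let
$1\leq s\leq D$. The functions obtained from $u$ by holding its last $D-s$
inputs constant are all unimodal with maximizer $\bzero\in\RR^s$ if and only if,
for all $\bv\in\cM$ and all $\delta_1,\ldots,\delta_s$ admissible at $\bv$,}

\medskip\noindent\textbf{Theorem 1:} \emph{\MainStatement}
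\begin{equation}\label{eq:constraints}
\sum_{d=1}^s\bigl(\theta_{\bv+\delta_d\be_d}
-\theta_{\bv-(1-\delta_d)\be_d}\bigr)\,\bv[d]\leq 0 .
\end{equation}

\subsection{A 2D Example}
For intuition, take $D=s=2$ and the cell $C=[0,1]^2$. If
$p_C=a_0+a_1x+a_2y+a_3xy$, then its radial derivative is
\[
Ep_C=x\,\partial_1p_C+y\,\partial_2p_C=a_1x+a_2y+2a_3xy .
\]
This is again multilinear, so it is non-positive on $C$ exactly when it is
non-positive at the four corners. Reading the slopes off the edges of $C$, the
corner values are
\[
0,\qquad \theta_{(1,0)}-\theta_{(0,0)},\qquad \theta_{(0,1)}-\theta_{(0,0)},
\qquad 2\theta_{(1,1)}-\theta_{(1,0)}-\theta_{(0,1)} .
\]
These are the left-hand sides of \eqref{eq:constraints} for this cell.

\subsection{Uneven Grids and Arbitrary Maximizers}
The unit spacing of the grid serves only to write slopes as plain differences of
parameters, so the argument also gives:

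\newcommand{\PropStatement}{Let a box $\cS\subset\RR^D$ be a finite union of
closed axis-aligned boxes $C$ with non-empty interior, and let $u:\cS\to\RR$
agree on each $C$ with a multilinear polynomial $p_C$. Let $\bmm\in\cS$ and
$1\leq s\leq D$. The functions obtained from $u$ by holding its last $D-s$
inputs constant are all unimodal with maximizer $(\bmm[1],\ldots,\bmm[s])$ if
and only if $\sum_{d=1}^s(\bv[d]-\bmm[d])\,\partial_dp_C(\bv)\leq 0$ for every
$C$ and every corner $\bv$ of $C$.}

\medskip\noindent\textbf{Prop. 1:} \emph{\PropStatement}

\medskip
Here $\partial_dp_C(\bv)$ is the slope of $u$ along the edge of $C$ through
$\bv$ in direction $d$, so these constraints are again linear in the corner
values of $u$.

\section{Conclusions}
We showed that the lattice unimodality constraints follow from one closure
property: the radial derivative of a multilinear polynomial is multilinear. Each
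constraint checks the sign of that derivative at one corner of one cell. Because
we work with closed cells, rays that run along cell boundaries need no separate
treatment.

\appendix

\section{Proofs}

\subsection{The Constraints Are Necessary and Sufficient}

\noindent\textbf{Theorem 1:} \emph{\MainStatement}
\[
\sum_{d=1}^s\bigl(\theta_{\bv+\delta_d\be_d}
-\theta_{\bv-(1-\delta_d)\be_d}\bigr)\,\bv[d]\leq 0 .
\tag{\ref{eq:constraints}}
\]

\begin{proof}
For $\bx\in\cS$ and $t\in[0,1]$, let $\bx_t\in\cS$ be $\bx$ with its first $s$
entries multiplied by $t$. The stated unimodality means that $t\mapsto u(\bx_t)$
is non-increasing for every $\bx\in\cS$. For a polynomial $p$, put
$Ep(\bx)=\sum_{d=1}^s\bx[d]\,\partial_dp(\bx)$. By the chain rule,
\begin{equation}\label{eq:chain}
t\,\frac{\mathrm{d}}{\mathrm{d}t}\,p(\bx_t)=Ep(\bx_t).
\end{equation}

\emph{Step 1: unimodality holds iff $Ep_C\leq0$ on $C$ for every cell $C$.}
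Given unimodality, \eqref{eq:chain} at $t=1$ shows $Ep_C\leq0$ in the interior
of $C$, and hence on $C$ by continuity. Conversely, cut the segment from $\bx_0$
to $\bx_1$ at the finitely many points where a non-constant coordinate is an
integer. Each closed piece lies in a single cell $C$, namely any cell containing
its midpoint. There $u(\bx_t)=p_C(\bx_t)$ is non-increasing by \eqref{eq:chain},
so $u(\bx_t)$ is non-increasing on all of $[0,1]$.

\smallskip
\emph{Step 2: $Ep_C\leq0$ on $C$ iff $Ep_C\leq0$ at the corners of $C$.}
The operator $\bx[d]\,\partial_d$ keeps the monomials of $p_C$ that contain
$\bx[d]$ and deletes the rest, so $Ep_C$ is multilinear. Thus from any point of
$C$ we can move each coordinate in turn to one end of its range without lowering
$Ep_C$, which is affine in that coordinate. We finish at a corner.

\smallskip
\emph{Step 3: the corner values are the left-hand sides of
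\eqref{eq:constraints}.}
Choosing a cell $C$ with corner $\bv$ amounts to choosing a grid edge at $\bv$
in each direction, that is, admissible $\delta_1,\ldots,\delta_D$. These edges
have length one and $p_C$ is affine along each of them, so
\[
\partial_dp_C(\bv)=\theta_{\bv+\delta_d\be_d}-\theta_{\bv-(1-\delta_d)\be_d}.
\]
Hence $Ep_C(\bv)$ is the left-hand side of \eqref{eq:constraints}. Every
admissible $\delta_1,\ldots,\delta_s$ occurs, because $\bV[d]\geq2$ provides an
admissible $\delta_d$ for each $d>s$.
\end{proof}

\subsection{The Grid Need Not Be Regular}

\noindent\textbf{Prop. 1:} \emph{\PropStatement}

\begin{proof}
Translation preserves boxes and multilinearity, so we may take $\bmm=\bzero$.
The sum in the statement is then $Ep_C(\bv)$. Apply Steps 1 and 2 with the boxes
$C$ as cells, cutting the segment wherever a non-constant coordinate equals an
endpoint of the corresponding side of some box.
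\end{proof}

\section{Open Questions}
Step~1 works for polynomial pieces of any degree, and $E$ never raises the
degree in any input. Step~2 does not extend to smoother splines, because a
quadratic can peak inside a cell. We leave open which smoother interpolation
schemes admit a finite, exact list of linear unimodality constraints.

\end{document}
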